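# The limits of re-usable convexification in Benders' decomposition: An exponential lower bound for monotone linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Fraticelli apply Benders' decomposition to 0–1 recourse problems by convexifying the recourse constraints in a form that serves all first-stage decisions. When the technology matrix is nonnegative, their relaxations can be taken to be monotone: increasing a first-stage variable never removes a recourse action. We construct polynomial-size problems with $p$ binary recourse variables in which each subproblem is solved by Gaussian elimination and needs at most one cut. Nevertheless, every monotone polyhedral relaxation that gives the correct recourse cost at all binary first-stage points has $2^{\Omega(p)}$ inequalities. The bound permits arbitrary auxiliary variables and real coefficients, and it holds even if the relaxation need only distinguish zero cost from positive cost. The full Reformulation-Linearization Technique (RLT) is therefore optimal among monotone relaxations, up to a constant factor in the exponent. To our knowledge, this is also the first superpolynomial lower bound for representing an explicit Boolean function by a single monotone linear program with its inputs on the right-hand side, a problem raised by Oliveira and Pudlák.

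**Key words:** Benders' decomposition; Integer recourse; Reformulation-Linearization Technique (RLT); Extended formulations; Monotone linear programs

## 1. Introduction

Benders' decomposition obtains its cuts from linear programming duality, so an integer subproblem must first be replaced by a linear one. Sherali and Fraticelli (2002) showed how to do this when the first-stage variables $x$ are binary and the recourse variables $y$ are mixed 0–1. They let $x$ range over the unit cube and convexify with respect to $y$ alone. The resulting linear system has $x$ on its right-hand side and is exact at every binary $x$. It can be built in full by the RLT of Sherali and Adams (1994), at the price of a factor $2^p$ for $p$ binary recourse variables. It can also be built in part from the lift-and-project cuts of Balas et al. (1993), which are stored as functions of $x$ and re-used. Sen and Higle (2005) and Gade et al. (2014) developed related parametric schemes.

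How small can such a re-usable description be when every individual subproblem is easy? Without a further restriction, it can have polynomial size, because a linear program with binary inputs can simulate a Boolean circuit (Valiant, 1982; Avis et al., 2019). Convexification in $y$, however, preserves a property that this simulation lacks. If first-stage variables only relax the recourse constraints, as purchases of capacity do, then they only relax the convexified constraints.

Linear programs with this property were studied as a model of computation by Oliveira and Pudlák (2019). They showed that the model is superpolynomially stronger than monotone Boolean circuits and exponentially stronger than real monotone span programs, and they left open the problem of proving a superpolynomial lower bound for an explicit function. Hrubeš (2020) related such separation problems to the nonnegative rank of $M-\varepsilon J$ as $\varepsilon\to0$, where $M$ is a positive matrix and $J$ is the all-ones matrix. For the two weaker models, Göös et al. (2019) proved exponential lower bounds for deciding the consistency of parity equations.

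The closest results for linear programs concern extended formulations (Yannakakis, 1991; Fiorini et al., 2015). Göös et al. (2018) bounded the nonnegative rank of $M-J$ for a matrix $M$ that counts violated parity equations. Schade et al. (2023) extended this to $M-\varepsilon J$ for a constant $\varepsilon<1$. Chan et al. (2016) and Kothari et al. (2017) proved lower bounds for approximating constraint satisfaction problems. Exponential bounds that cover semidefinite relaxations appear in Kothari and Lin (2026) and in the preprint arXiv:2612.35578. The latter uses bounded independence, as we also do. To our knowledge, these results all need a quantitative gap between the relaxation and the points that it must exclude. Exactness at binary first-stage points supplies no such gap, because an arbitrarily small violation can be magnified by a large coefficient.

Our purpose is to prove a lower bound that needs no gap. We give a family of problems with a nonnegative technology matrix for which the smallest exact monotone relaxation has size $2^{\Theta(p)}$. The proof combines two known methods. One decomposes nonnegative functions into nearly uniform pieces (Göös et al., 2016; Kothari et al., 2017). The other is the rank method for span programs (Razborov, 1990; Pitassi and Robere, 2018). We join them by a reweighting that leaves the decomposition with no remainder, and by a form of the rank argument that controls angles between subspaces.

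Section 2 defines monotone relaxations, constructs the problems, and states the main result. Section 3 develops three tools, and Section 4 uses them to prove the lower bound. Section 5 summarizes the results and their limits.

## 2. Monotone relaxations of the recourse constraints

Consider the problem

$$\mathbf P:\quad \text{Minimize}\ \{cx+dy:\ Ax+Dy\ge b,\ x\in\{0,1\}^n,\ y\in Y\},$$

where $Y$ is a bounded set defined by linear constraints and by binary restrictions on $y_1,\dots,y_p$. This is a two-stage program with one scenario, which suffices for a lower bound. Its recourse cost is

$$Q(x)=\min\{dy:\ Dy\ge b-Ax,\ y\in Y\}.$$

The set used by Sherali and Fraticelli is

$$Z=\operatorname{conv}\{(x,y):\ Ax+Dy\ge b,\ x\in[0,1]^n,\ y\in Y\}.$$

A *relaxation* is a polyhedron $R\supseteq Z$ on which $x\in[0,1]^n$. Its *size* is the least number of rows in a real system $Gx+Hy+Fw\ge f$ that projects onto $R$. Put $Q_R(x)=\inf\{dy:(x,y)\in R\}$. We call $R$ *exact* if $Q_R(x)=Q(x)$ for all binary $x$. Only the given cost vector $d$ is involved in this definition. We call a convex set $R$ *monotone* if

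$$(x,y)\in R,\quad x\le x'\le\mathbf 1\quad\Longrightarrow\quad (x',y)\in R .$$

**PROPOSITION 1.** *Suppose that $A\ge0$.*

*(a) The set $Z$ and the continuous relaxation of P are monotone. Monotonicity is preserved by taking intersections, imposing linear constraints on $y$ alone, and taking convex hulls of unions.*

*(b) Choose any collection of bound-factor products in $y_1,\dots,y_p$. Multiply all constraints of the continuous relaxation, including $0\le x\le\mathbf 1$, by these products, linearize, and append the results. The relaxation obtained is monotone.*

*(c) The continuous relaxation together with finitely many cuts valid for $Z$ contains a monotone relaxation described by the same number of inequalities.*

*Proof.* Let $T_j$ be the affine map that sets $x_j$ to 1. A convex set is monotone if and only if each $T_j$ maps it into itself. Since $A\ge0$, each $T_j$ preserves the constraints defining $Z$ and the continuous relaxation. This invariance survives the listed operations, which proves (a).

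For (b), take a feasible point of the linearized system and set $x_j=1$. Give each variable representing $x_j\prod_{k\in I}y_k$ the value of the variable representing $\prod_{k\in I}y_k$. The product of row $i$ with a factor $B$ increases by $A_{ij}$ times the former linearized value of $(1-x_j)B$, which is nonnegative. The product $x_jB$ does not decrease, the product $(1-x_j)B$ becomes zero, and the remaining products are unchanged.

For (c), replace $x_j$ by 1 in a cut $\phi x+\alpha y\ge\beta$ whenever $\phi_j<0$. The new cut is valid for $Z$ by (a). It implies the old cut on the unit cube, and its $x$-coefficients are nonnegative. $\square$

Monotone relaxations thus account for the full hull, partial hulls, the levels of the RLT, nested disjunctive formulations in $y$, and all pools of re-usable cuts.

### 2.1. A FAMILY OF PROBLEMS HAVING PARITY RECOURSE

For some constant $\Delta\ge3$, there are explicit, arbitrarily large $\Delta$-regular graphs $(V,E)$ such that

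$$|\delta(U)|\ge|U|\qquad\text{whenever } U\subseteq V,\ |U|\le|V|/2, \tag{1}$$

where $\delta(U)$ is the set of edges leaving $U$ (see Hoory et al., 2006). Fix such a graph and set

$$\nu=|E|,\qquad h=\lfloor|V|/16\rfloor,\qquad q=(4\nu)^{16},\qquad \ell=\lceil\log_2(q\nu)\rceil,\qquad p=2\nu\ell .$$

We assume that $h\ge\Delta$. Note that $h\le\nu/16$. Choose $\theta\in\{0,1\}^V$ with odd sum, and write $[q]=\{1,\dots,q\}$.

Assign to each pair $(e,k)\in E\times[q]$ a vector $g(e,k)\in\mathrm{GF}(2)^p$ so that

$$\text{any } 2\nu \text{ of the vectors } g(e,k) \text{ are linearly independent.} \tag{2}$$

To do so, label the pairs by distinct elements $\xi$ of $\mathrm{GF}(2^\ell)$, and write the Vandermonde vectors $(1,\xi,\dots,\xi^{2\nu-1})$ in a basis over $\mathrm{GF}(2)$.

Let $\eta=(y_1,\dots,y_p)\in\Omega=\{0,1\}^p$. For each $v\in V$ and each $k\in[q]^{\delta(v)}$, form the equation

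$$\sum_{e\in\delta(v)}g(e,k_e)\cdot\eta\equiv\theta_v\pmod 2. \tag{3}$$

There are $n=|V|q^\Delta\le p^{16\Delta+1}$ equations. Let $u_j(\eta)$ equal 1 if $\eta$ violates equation $j$, and 0 otherwise. The first-stage decision $x_j=1$ waives equation $j$, and the subproblem is

$$Q(x)=\min\{y_0:\ x_j+y_0\ge u_j(\eta)\ \ \forall j,\quad 0\le y_0\le1,\quad \eta\in\Omega\}. \tag{4}$$

Each $u_j$ is computed by a chain of at most $p$ operations $s=s'\oplus y_k$. We model each operation with a continuous variable $s\in[0,1]$ and the inequalities

$$s\ge s'-y_k,\qquad s\ge y_k-s',\qquad s\le s'+y_k,\qquad s\le2-s'-y_k .$$

This gives an instance of P with $A\ge0$, with $p$ binary recourse variables, and with $O(np)$ constraints. For binary $x$, we have $Q(x)=0$ if the equations that are not waived are consistent, and $Q(x)=1$ otherwise.

**PROPOSITION 2.** *These problems have the following properties.*

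*(a) For each binary $\bar x$, at most one cut valid for $Z$, found in polynomial time, makes the continuous subproblem have value $Q(\bar x)$.*

*(b) There is an exact monotone relaxation of size $O(np2^p)$.*

*(c) There is an exact relaxation of polynomial size if monotonicity is not required.*

*Proof.* (a) Compute $Q(\bar x)$ by Gaussian elimination. If it is 0, no cut is needed. Otherwise, every $\eta$ violates an equation $j$ with $\bar x_j=0$. Hence $y_0+\sum_{j:\bar x_j=0}x_j\ge1$ is valid for $Z$, and it forces $y_0=1$ at $\bar x$.

(b) Use the RLT description of $Z$. It is exact because fixing a binary $x$ selects a face of $Z$, as in Proposition 1 of Sherali and Fraticelli (2002).

(c) We use the standard circuit simulation. Take a polynomial-size NAND circuit for $Q$. Model a gate with inputs $s',s''$ by $\max\{1-s',1-s''\}\le s\le\min\{1,2-s'-s''\}$. Append these constraints and $y_0\ge s_{\rm out}$ to the continuous relaxation. A binary $x$ forces all gates to their correct values, so the optimal value is $Q(x)$.

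For fixed $\eta$, the constraints of (4) in $(x,y_0)$ are totally unimodular. Thus $Z$ is the convex hull of binary feasible points. Each of these extends to a solution of the new system, whose projection therefore contains $Z$. $\square$

**EXAMPLE 1.** To see why exactness supplies no gap, form (4) from the three equations $y_1+y_2\equiv1$, $y_2+y_3\equiv1$ and $y_1+y_3\equiv1$. Then $Q(0)=1$, and $Q(x)=0$ for all other binary $x$. The continuous relaxation has value 0 at $x=0$, attained with $y_1=y_2=y_3=1/2$. For every $\varepsilon\in(0,1]$, the valid cut

$$x_1+x_2+x_3\ge\varepsilon(1-y_0)$$

makes it exact. Yet the resulting relaxation still allows zero cost within distance $\varepsilon$ of the origin.

### 2.2. STATEMENT OF THE LOWER BOUND

A *selection* is a vector $a\in[q]^E$. It picks one equation (3) at each vertex $v$, namely the one with $k_e=a_e$ for $e\in\delta(v)$. Denote the violation indicator of this equation by $u^a_v$. Let $x^a$ be the binary vector that waives all equations except these $|V|$. Every edge occurs in two of the selected equations, so their sum reads $0\equiv1$. Hence $Q(x^a)=1$.

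**PROPOSITION 3 (main result).** *Let $c_0=1/(140\Delta)$, and consider a sufficiently large problem from Section 2.1. Let $Gx+Hw\ge f$ be any real system with at most $2^{c_0p}$ rows that is solvable in $w$ for every binary $x$ with $Q(x)=0$. Then, for at least half of the selections $a$, the system has a solution $(x,w)$ with $0\le x\le x^a$.*

The proof is given in Section 4. We first record its consequences.

**COROLLARY 1.** *The following hold for all sufficiently large problems from Section 2.1.*

*(a) Let $R$ be a monotone relaxation such that $Q_R(x)>0$ whenever $x$ is binary and $Q(x)=1$. Then $R$ has size greater than $2^{c_0p}-1$. In particular, the smallest exact monotone relaxation has size $2^{\Theta(p)}$.*

*(b) Any linear program $\min\{\hat dw: Hw\ge f-Gx\}$ with $G\ge0$ whose value is $Q(x)$ for all binary $x$ has more than $2^{c_0p}-1$ rows.*

*(c) Let $R$ be any relaxation, monotone or not, of size at most $2^{c_0p}-1$. Then one can fix $|V|$ first-stage variables at zero so that every binary completion has recourse cost 1, while $R$ gives no positive lower bound on that cost.*

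*Proof.* Suppose that the relaxation or program has at most $2^{c_0p}-1$ rows. Append the constraint that its objective is at most zero, and apply Proposition 3. We obtain a feasible point of nonpositive cost with $0\le x\le x^a$, which proves (c). In cases (a) and (b), we may raise $x$ to $x^a$, which contradicts $Q(x^a)=1$. The upper bound in (a) is Proposition 2(b). $\square$

**REMARK 1.** Likewise, a system with $G\ge0$ that is solvable at a binary $x$ exactly when $Q(x)=0$ needs $2^{n^{\Omega(1)}}$ rows. In the terminology of Oliveira and Pudlák (2019), this bounds the size of a single max-right gate for the monotone function $1-Q$, which is computable in polynomial time.

## 3. Tools for decomposing the slack functions

For functions on $\Omega$, let $\mathbb E$ denote the uniform average, and put $\langle\varphi,\psi\rangle=\mathbb E[\varphi\psi]$ and $\|\varphi\|=\langle\varphi,\varphi\rangle^{1/2}$. By (2), the signs

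$$z_{e,k}(\eta)=(-1)^{g(e,k)\cdot\eta}$$

are uniform and $2\nu$-wise independent.

For $z\in\{\pm1\}^E$ and $S\subseteq E$, write $z_S=\prod_{e\in S}z_e$. A selection $a$ turns a function $\Psi$ on $\{\pm1\}^E$ into the function

$$\Psi^a(\eta)=\Psi\big((z_{e,a_e}(\eta))_{e\in E}\big)$$

on $\Omega$. In particular, $z^a_S=\prod_{e\in S}z_{e,a_e}$ depends only on the entries of $a$ in $S$.

A *partial assignment* $\rho=(I,\zeta)$ fixes $z_e=\zeta_e$ for $e\in I$. Its *width* is $|I|$, and its indicator function on $\{\pm1\}^E$ is $1_\rho$.

### 3.1. A LOCALLY CONSISTENT SIGNED DENSITY

The following function is the standard one for parity equations on an expander (Grigoriev, 2001). With $\theta(U)=\sum_{v\in U}\theta_v$, define

$$\Phi(z)=\sum_{U\subseteq V,\ |U|\le4h}(-1)^{\theta(U)}z_{\delta(U)} .$$

Counting its terms gives

$$|\Phi(z)|\le(|V|+1)^{4h}\le q^{h/4}. \tag{5}$$

After substituting a partial assignment $\rho=(I,\zeta)$, write $\Phi$ as $\sum_{S\subseteq E\setminus I}c_\rho(S)z_S$. We call $\rho$ *dead* if $c_\rho(\emptyset)=0$, and *live* otherwise.

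**PROPOSITION 4.** *Let $\rho=(I,\zeta)$ have width at most $h$.*

*(a) If $\rho$ is live, then $c_\rho(\emptyset)\ge1$. The empty assignment is live. If $I=\delta(v)$ and $\zeta_{\delta(v)}\ne(-1)^{\theta_v}$, then $\rho$ is dead.*

*(b) We have $|c_\rho(S)|\le c_\rho(\emptyset)$ when $|S|\le3h$, and $|c_\rho(S)|\le2^h$ for all $S$.*

*(c) If $\rho$ is dead, then $1_\rho\Phi z_E$ is a linear combination of monomials $z_T$ with $|T|<\nu-3h$.*

*Proof.* First allow any width up to $4h$, and let

$$\mathcal U=\{U:\ |U|\le4h,\ \delta(U)\subseteq I\}.$$

If $U,U'\in\mathcal U$, then $|U\triangle U'|\le8h\le|V|/2$ and $\delta(U\triangle U')=\delta(U)\triangle\delta(U')\subseteq I$. By (1), $|U\triangle U'|\le|I|\le4h$. Thus $\mathcal U$ is a group under symmetric difference, and

$$c_\rho(\emptyset)=\sum_{U\in\mathcal U}(-1)^{\theta(U)}\zeta_{\delta(U)}$$

is the sum of a character of this group. It equals $|\mathcal U|$ if the character is trivial, and zero otherwise. For the empty assignment, $\mathcal U=\{\emptyset\}$. In the last case of (a), the character takes the value $-1$ at $\{v\}$. This proves (a).

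Now let $|I|\le h$ and $|S|\le3h$, and let $\rho'$ range over the extensions of $\rho$ to $I\cup S$. The numbers $c_{\rho'}(\emptyset)$ are nonnegative by the preceding paragraph. Their average is $c_\rho(\emptyset)$, and their average with the signs $z_S$ is $c_\rho(S)$. This gives the first bound in (b).

By (1), distinct sets $U$ of size at most $4h$ have distinct boundaries. Hence each coefficient of $\Phi$ lies in $\{0,\pm1\}$. Since $c_\rho(S)$ is a signed sum of $2^{|I|}$ of these coefficients, the second bound follows.

If $\rho$ is dead, then by (b) only sets with $|S|>3h$ have $c_\rho(S)\ne0$. For such a set, $1_\rho z_Sz_E$ does not depend on the variables in $S$. This proves (c). $\square$

### 3.2. A SIMULTANEOUS REWEIGHTING

The slacks of a real linear system can vary over arbitrarily many orders of magnitude. The next result controls all of them with one weight function. It plays a role similar to that of the rescaling of Forster (2002) in sign-rank bounds. Call a nonnegative function $\varphi$ on $\Omega$ *$K$-flat* if $\max\varphi\le K\,\mathbb E\varphi$. The zero function is $K$-flat.

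**PROPOSITION 5.** *Let $\mathcal F$ be a family of at most $K$ nonnegative functions on $\Omega$, where $K\ge 1$. There is a nonzero function $\omega\ge0$ such that $\omega\varphi$ is $K$-flat for every $\varphi\in\mathcal F$.*

*Proof.* We seek a nonzero nonnegative solution of the homogeneous linear system

$$\varphi(\eta)\omega(\eta)-K\,\mathbb E[\varphi\omega]\le0\qquad\forall\varphi\in\mathcal F,\ \eta\in\Omega .$$

Suppose that none exists. By linear programming duality, some nonnegative combination of the rows has all of its coefficients positive. That is, there are multipliers $\lambda_\varphi(\eta)\ge0$ with

$$\sum_{\varphi\in\mathcal F}\varphi(\eta)\big(\lambda_\varphi(\eta)-K\,\mathbb E\lambda_\varphi\big)>0\qquad\forall\eta\in\Omega .$$

The sets $\{\eta:\lambda_\varphi(\eta)>K\,\mathbb E\lambda_\varphi\}$ must then cover $\Omega$. Each of them has measure less than $1/K$, and there are at most $K$ of them. This is a contradiction. $\square$

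### 3.3. CORRELATIONS OF FLAT FUNCTIONS

From now on, set

$$K=q^{3h/2},\qquad \gamma=32\nu^3q^{-3/4},\qquad\text{so that}\quad 4\nu\gamma=\tfrac12q^{-1/2}.$$

Given $\varphi\ge0$ and a selection $a$, call a nonempty set $S\subseteq E$ *biased for* $\varphi$ if

$$|\langle\varphi,z^a_S\rangle|>(4\nu)^{-|S|}\,\mathbb E\varphi .$$

No set is biased for the zero function.

We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21). It states that a polynomial $P$ of degree at most $s$ in independent uniform signs satisfies $(\mathbb E|P|^k)^{1/k}\le(k-1)^{s/2}(\mathbb EP^2)^{1/2}$ for $k\ge2$. The next proof is the usual derivation of a level-$s$ inequality from it.

**PROPOSITION 6.** *Fix a $K$-flat function $\varphi$ and a nonempty set $S\subseteq E$. If the entries $a_e$, $e\in S$, are chosen independently and uniformly, then $S$ is biased for $\varphi$ with probability at most $\gamma^{|S|}$.*

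*Proof.* We may assume that $\mathbb E\varphi=1$. Let $s=|S|$ and, with sums over $a\in[q]^S$, put

$$P=\sum_a\langle\varphi,z^a_S\rangle z^a_S,\qquad W=\sum_a\langle\varphi,z^a_S\rangle^2 .$$

Let $k=2\lfloor\nu/s\rfloor$. This is an even integer with $k\ge\nu/s$ and $ks\le2\nu$. Each term of $P^k$ involves at most $2\nu$ of the signs, so $\mathbb EP^k$ has the same value as it would for fully independent signs. Jensen's inequality, flatness, and Bonami's inequality give

$$W=\mathbb E[\varphi P]\le(\mathbb E[\varphi P^k])^{1/k}\le K^{1/k}k^{s/2}W^{1/2}.$$

Since $h\le\nu/16$, it follows that $W\le(2\nu K^{2/\nu})^s\le(2\nu q^{1/4})^s$. By Markov's inequality, the required probability is at most $W(4\nu)^{2s}q^{-s}\le\gamma^s$. $\square$

**PROPOSITION 7.** *Fix a selection $a$ and a live assignment $\rho=(I,\zeta)$ of width at most $h$. Let $\varphi$ be a $K$-flat function that vanishes wherever $1^a_\rho$ does. If no nonempty subset of $E\setminus I$ is biased for $\varphi$, then*

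$$\langle\varphi,\Phi^a\rangle\ge\frac{\|\varphi\|}{2\sqrt K}.$$

*Proof.* By the support condition, $\langle\varphi,\Phi^a\rangle=\sum_{S\subseteq E\setminus I}c_\rho(S)\langle\varphi,z^a_S\rangle$. There are at most $\nu^s$ sets of size $s$, so Proposition 4 yields

$$\langle\varphi,\Phi^a\rangle\ge\Big[c_\rho(\emptyset)\Big(1-\sum_{s\ge1}4^{-s}\Big)-2^h\sum_{s>3h}4^{-s}\Big]\mathbb E\varphi\ge\Big(\frac23-\frac16\Big)\mathbb E\varphi .$$

Finally, $\|\varphi\|^2\le(\max\varphi)\,\mathbb E\varphi\le K(\mathbb E\varphi)^2$. $\square$

## 4. Derivation of the lower bound

Let $\sigma_0\equiv1,\sigma_1,\dots,\sigma_{N-1}$ be nonnegative functions on $\Omega$. We say that they *refute* a selection $a$ if

$$\sum_{i=0}^{N-1}\lambda_i\sigma_i=\sum_{v\in V}\kappa_vu^a_v\qquad\text{on }\Omega \tag{6}$$

for some $\lambda\ge0$ with $\lambda_0>0$ and some real vector $\kappa$. The multipliers may depend on $a$, and their magnitudes are unrestricted. We shall see that a Benders' feasibility cut excluding the face $0\le x\le x^a$ yields such an identity.

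**PROPOSITION 8.** *If $N\le q^{h/4}$, then at most half of the selections are refuted.*

*Proof.* We split the left-hand side of (6) into live and dead pieces. The live pieces correlate with $\Phi^a$. The dead pieces and the right-hand side, once multiplied by $\Phi^az^a_E$, lie in a small subspace that does not depend on $a$. These facts can hold together for only a few selections.

*Step 1: Reweighting.* Let $\mathcal F$ consist of all functions $\sigma_i1^a_\rho$, where $a$ is any selection and $\rho$ has width at most $h$. A function $1^a_\rho$ is specified by at most $h$ triples $(e,a_e,\zeta_e)$. Therefore

$$|\mathcal F|\le N(2q\nu+1)^h\le q^{h/4}q^{5h/4}=K .$$

By Proposition 5, there is a nonzero $\omega\ge0$ for which all of the functions $\omega\sigma_i1^a_\rho$ are $K$-flat. The same $\omega$ serves every selection.

*Step 2: Decomposition.* For each $i$ and $a$, grow a tree of partial assignments from the empty assignment. Process a node $\rho=(I,\zeta)$ as follows.

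- If no nonempty $S\subseteq E\setminus I$ is biased for $\omega\sigma_i1^a_\rho$, make $\rho$ a leaf.
- Otherwise, choose such a set $S$ by a fixed rule. If $|I|+|S|\le h$, let the children of $\rho$ be its $2^{|S|}$ extensions to $I\cup S$. If $|I|+|S|>h$, declare that the tree fails.

If the tree does not fail, its leaves partition $\{\pm1\}^E$, and so

$$\omega\sigma_i=\sum_{\rho\text{ leaf}}\omega\sigma_i1^a_\rho . \tag{7}$$

Fix $i$ and choose $a$ uniformly. A failure produces disjoint nonempty sets $S_1,\dots,S_t$ and sign assignments to $S_1,\dots,S_{t-1}$ with two properties. First,

$$|S_1|+\dots+|S_{t-1}|\le h<|S_1|+\dots+|S_t| .$$

Second, each $S_l$ is biased for $\omega\sigma_i1^a_{\rho_{l-1}}$, where $\rho_{l-1}$ is the assignment to the preceding sets.

Fix sets and signs with the first property, and reveal the entries of $a$ on $S_1,S_2,\dots$ in turn. The function $\omega\sigma_i1^a_{\rho_{l-1}}$ is determined before the entries on $S_l$ are revealed, and it is $K$-flat. By Proposition 6, the second property holds with probability at most $\gamma^s$, where $s=\sum_l|S_l|$.

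For a given $s$, there are at most $2^s$ choices of the sizes, $\nu^s$ choices of the sets, and $2^s$ choices of the signs. The tree therefore fails with probability at most

$$\sum_{s>h}(4\nu\gamma)^s\le q^{-h/2}.$$

Call $a$ *regular* if none of its $N$ trees fails and the tree for $\sigma_0$ consists of the root alone. The first requirement is violated with probability at most $Nq^{-h/2}\le1/8$. By Proposition 6 applied to $\omega$, the second is violated with probability at most $\sum_{s\ge1}(\nu\gamma)^s\le1/8$. Hence at least three quarters of the selections are regular.

*Step 3: A common subspace.* Define

$$\mathcal L=\operatorname{span}\{\omega\sigma_iz^a_T:\ 0\le i<N,\ a\in[q]^E,\ |T|<\nu-3h\}.$$

For a given $T$, there are at most $q^{|T|}$ functions $z^a_T$. Using $\nu\le q^{1/16}$, we obtain

$$\dim\mathcal L\le N\sum_{s>3h}\binom\nu s q^{\nu-s}\le Nq^\nu(\nu/q)^{3h}\le q^{\nu-5h/2}. \tag{8}$$

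Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

*Step 4: The effect of a refutation.* Suppose that $a$ is regular and satisfies (6). Collect its live leaves in the function

$$\psi=\sum_i\lambda_i\sum_{\rho\text{ live leaf of tree } i}\omega\sigma_i1^a_\rho .$$

All terms are nonnegative, and one of them is $\lambda_0\omega$. Thus $\psi\ne0$. Proposition 7 applies to each term, and the triangle inequality gives

$$\langle\psi,\Phi^a\rangle\ge\frac{\|\psi\|}{2\sqrt K}>0. \tag{9}$$

On the other hand, multiplying (6) by $\omega$ and using (7), we have

$$\psi=\sum_v\kappa_v\,\omega u^a_v-\sum_i\lambda_i\sum_{\rho\text{ dead leaf of tree } i}\omega\sigma_i1^a_\rho .$$

By Proposition 4(a), each $u^a_v$ is a sum of functions $1^a_\rho$ with $\rho$ dead and of width $\Delta\le h$. Since $\omega=\omega\sigma_0$, the function $\psi$ is a linear combination of functions $\omega\sigma_i1^a_\rho$ with $\rho$ dead and of width at most $h$. Proposition 4(c) now shows that

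$$\chi=\psi\,\Phi^az^a_E\in\mathcal L .$$

We have $\langle\chi,z^a_E\rangle=\langle\psi,\Phi^a\rangle$, and $\|\chi\|\le q^{h/4}\|\psi\|$ by (5). Together with (9), this gives

$$\|\Pi z^a_E\|^2\ge\frac{\langle\chi,z^a_E\rangle^2}{\|\chi\|^2}\ge\frac1{4Kq^{h/2}}=\frac{q^{-2h}}4. \tag{10}$$

*Step 5: Counting.* For distinct selections $a$ and $a'$, the function $z^a_Ez^{a'}_E$ is a nonempty product of at most $2\nu$ distinct signs, so its mean is zero. The $q^\nu$ functions $z^a_E$ are therefore orthonormal. Applying Bessel's inequality to each member of an orthonormal basis of $\mathcal L$, we get

$$\sum_a\|\Pi z^a_E\|^2\le\dim\mathcal L .$$

By (8) and (10), at most $4q^{\nu-h/2}\le q^\nu/4$ selections are both regular and refuted. At most $q^\nu/4$ selections are not regular. This completes the proof. $\square$

*Proof of Proposition 3.* Let the system have $r\le2^{c_0p}$ rows. For each $\eta\in\Omega$, the binary vector $u(\eta)=(u_1(\eta),\dots,u_n(\eta))$ waives all equations that $\eta$ violates, so $Q(u(\eta))=0$. We may therefore choose $w(\eta)$ such that

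$$s(\eta)=Gu(\eta)+Hw(\eta)-f\ge0 .$$

Take as the functions $\sigma_i$ the constant 1, the $r$ components of $s$, and the functions $u_j$ and $1-u_j$ for $j=1,\dots,n$. Thus $N=r+2n+1$.

Our parameters satisfy $p\le34\nu\log_2(4\nu)$ and $h\ge\nu/(16\Delta)$. Consequently,

$$q^{h/4}=(4\nu)^{4h}\ge2^{p/(136\Delta)}. \tag{11}$$

Since $n$ is polynomial in $p$, we have $N\le q^{h/4}$ for all sufficiently large problems.

Suppose that the system has no solution with $0\le x\le x^a$. By Farkas' lemma, there are vectors $\pi,\mu,\kappa\ge0$ with

$$\pi G+\mu-\kappa=0,\qquad \pi H=0,\qquad \pi f-\kappa x^a=1 .$$

Hence $\pi(Gx+Hw-f)+\mu x+\kappa(x^a-x)=-1$ for all $(x,w)$. Substituting $(u(\eta),w(\eta))$ gives

$$1+\pi s(\eta)+\mu u(\eta)+\sum_{j:x^a_j=1}\kappa_j\big(1-u_j(\eta)\big)=\sum_{j:x^a_j=0}\kappa_ju_j(\eta).$$

This is an identity of the form (6), so $a$ is refuted. By Proposition 8, this happens for at most half of the selections. $\square$

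The same argument bounds the quantity considered by Hrubeš (2020). Recall that the nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**COROLLARY 2.** *Let $M$ be the matrix with entries $M(a,\eta)=\sum_vu^a_v(\eta)\ge1$. Its nonnegative rank is at most $n\le p^{16\Delta+1}$. For every $\varepsilon\in(0,1]$, the nonnegative rank of $M-\varepsilon J$ exceeds $2^{p/(136\Delta)}-1$.*

*Proof.* The first claim follows from $M(a,\eta)=\sum_j(1-x^a_j)u_j(\eta)$. Given a nonnegative factorization of $M-\varepsilon J$ with $r$ terms, take its $r$ functions of $\eta$ together with the constant 1. These refute every selection, with $\lambda_0=\varepsilon$. Proposition 8 gives $r+1>q^{h/4}$, and (11) applies. $\square$

**REMARK 2.** The proof of Proposition 8 uses the vectors $g(e,k)$ only through (2). They may instead be distinct unit vectors, with $p=q\nu$. Each equation (3) then has only $\Delta$ variables, and the lower bound is $2^{p^{\Omega(1)}}$.

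## 5. Summary and conclusions

We have shown that a re-usable monotone convexification can require $2^{\Omega(p)}$ inequalities even though each subproblem is solvable in polynomial time and needs at most one cut. No choice of RLT factors, disjunctions on the recourse variables, or cuts valid for $Z$ avoids this. The bound persists when the description is tailored to one cost vector and need only detect that the recourse cost is positive. In this sense, the construction of Sherali and Fraticelli is optimal up to a constant factor in the exponent.

Giving up monotonicity permits an exact formulation of polynomial size for these problems. By Corollary 1(c), however, such a formulation gives no positive bound on the recourse cost at some branch-and-bound nodes where that cost is always 1.

The results concern descriptions that serve all, or most, of the decisions $x^a$. They do not bound the work of a particular run that can discard these decisions for other reasons. We have not optimized the constant $c_0$ or the degree of the polynomial relating $n$ to $p$. The proof also does not cover monotone semidefinite relaxations, or circuits built from the strong gates of Oliveira and Pudlák. Both are natural subjects for further study.

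## References

Avis, D., D. Bremner, H.R. Tiwary and O. Watanabe (2019), Polynomial Size Linear Programs for Problems in P. *Discrete Applied Mathematics* **265**, 22–39.

Balas, E., S. Ceria and G. Cornuéjols (1993), A Lift-and-Project Cutting Plane Algorithm for Mixed 0–1 Programs. *Mathematical Programming* **58**, 295–324.

Chan, S.O., J.R. Lee, P. Raghavendra and D. Steurer (2016), Approximate Constraint Satisfaction Requires Large LP Relaxations. *Journal of the ACM* **63**(4).

*Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence* (2026). Preprint, arXiv:2612.35578.

Fiorini, S., S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf (2015), Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *Journal of the ACM* **62**(2).

Forster, J. (2002), A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity. *Journal of Computer and System Sciences* **65**(4), 612–625.

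Gade, D., S. Küçükyavuz and S. Sen (2014), Decomposition Algorithms with Parametric Gomory Cuts for Two-Stage Stochastic Integer Programs. *Mathematical Programming* **144**, 39–64.

Göös, M., R. Jain and T. Watson (2018), Extension Complexity of Independent Set Polytopes. *SIAM Journal on Computing* **47**(1), 241–269.

Göös, M., P. Kamath, R. Robere and D. Sokolov (2019), Adventures in Monotone Complexity and TFNP. *Proceedings of ITCS 2019*.

Göös, M., S. Lovett, R. Meka, T. Watson and D. Zuckerman (2016), Rectangles Are Nonnegative Juntas. *SIAM Journal on Computing* **45**(5), 1835–1869.

Grigoriev, D. (2001), Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity. *Theoretical Computer Science* **259**, 613–622.

Hoory, S., N. Linial and A. Wigderson (2006), Expander Graphs and Their Applications. *Bulletin of the American Mathematical Society* **43**(4), 439–561.

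Hrubeš, P. (2020), On ε-Sensitive Monotone Computations. *Computational Complexity* **29**.

Kothari, P.K. and A.D. Lin (2026), Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs. Preprint, arXiv:2612.02300.

Kothari, P.K., R. Meka and P. Raghavendra (2017), Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs. *Proceedings of STOC 2017*.

O'Donnell, R. (2014), *Analysis of Boolean Functions*. Cambridge University Press.

Oliveira, M. de Oliveira and P. Pudlák (2019), Representations of Monotone Boolean Functions by Linear Programs. *ACM Transactions on Computation Theory* **11**(4).

Pitassi, T. and R. Robere (2018), Lifting Nullstellensatz to Monotone Span Programs over Any Field. *Proceedings of STOC 2018*.

Razborov, A.A. (1990), Applications of Matrix Methods to the Theory of Lower Bounds in Computational Complexity. *Combinatorica* **10**(1), 81–93.

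Schade, J., M. Sinha and S. Weltge (2023), Lower Bounds on the Complexity of Mixed-Integer Programs for Stable Set and Knapsack. Preprint, arXiv:2308.16711.

Sen, S. and J.L. Higle (2005), The C³ Theorem and a D² Algorithm for Large Scale Stochastic Mixed-Integer Programming: Set Convexification. *Mathematical Programming* **104**, 1–20.

Sherali, H.D. and W.P. Adams (1994), A Hierarchy of Relaxations and Convex Hull Characterizations for Mixed-Integer Zero-One Programming Problems. *Discrete Applied Mathematics* **52**(1), 83–106.

Sherali, H.D. and B.M.P. Fraticelli (2002), A Modification of Benders' Decomposition Algorithm for Discrete Subproblems: An Approach for Stochastic Programs with Integer Recourse. *Journal of Global Optimization* **22**, 319–342.

Valiant, L.G. (1982), Reducibility by Algebraic Projections. *L'Enseignement Mathématique* **28**, 253–268.

Yannakakis, M. (1991), Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences* **43**(3), 441–466.
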